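# Proximal algorithms for accretive operators: a residual bound in every Banach space, and the parity of $p$ in $\ell^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm with steps $r_n$, and its prox-Tikhonov regularization with weights $\alpha_n$, for an accretive operator that has a zero and satisfies the range condition on a closed convex set. In every Banach space the residual of the proximal point algorithm is $O((r_1^2+\dots+r_n^2)^{-1/2})$, which is the Hilbert space rate of Brézis and Lions. More is true in $\ell^p$, $1<p<\infty$, if $p$ is not an even integer, or if $p\ne2$ and the operator is $m$-accretive. Then the generated semigroup converges weakly, and so does the proximal point algorithm whenever $\sum r_n=\infty$. We also find the necessary and sufficient control condition for the prox-Tikhonov method to converge strongly to its viscosity solution for all such operators. It holds whenever $\sum\alpha_n=\infty$ and $\alpha_n=o(r_n)$. For every even $p$, all three convergence statements fail for a rotation of a plane in $\ell^p$.

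*2020 Mathematics Subject Classification.* 47H06, 47H20, 47J25, 46B04.

*Key words and phrases.* Accretive operator, proximal point algorithm, prox-Tikhonov method, control conditions, weakly continuous duality mapping.

## 1. Introduction

Let $E$ be a real Banach space. An operator $A\subset E\times E$ is *accretive* if
$$\|x-x'\|\le\|x-x'+r(y-y')\|\quad\text{for all }(x,y),(x',y')\in A,\ r>0.$$
It is *$m$-accretive* if, in addition, $R(I+rA)=E$ for all $r>0$. We consider the problem

$$\text{(P)}\qquad\text{find } z\in E \text{ with } 0\in Az,$$

under the usual hypothesis

$$\text{(H)}\qquad A\text{ is accretive},\quad F:=A^{-1}0\ne\emptyset,\quad \overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA),$$

where $C$ is closed and convex. The resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive self-mappings of $C$ with fixed point set $F$.

Given $x_0\in C$ and steps $r_n>0$, the *proximal point algorithm* is
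$$x_n=J_{r_n}x_{n-1}.\tag{1.1}$$
In Hilbert space, Rockafellar [20] proved weak convergence when $\inf r_n>0$. Brézis and Lions [2] weakened this to $\sum r_n^2=\infty$, which is necessary for plane rotations. For special operators such as subdifferentials, $\sum r_n=\infty$ suffices [2], and the semigroup converges weakly as well [4].

In uniformly convex spaces the corresponding arguments depend on the modulus of convexity [6, 18]: power type $s$ leads to the condition $\sum r_n^s=\infty$. In arbitrary Banach spaces, Reich and Shafrir [19] proved asymptotic regularity for constant steps.

Since (1.1) need not converge strongly [11], Lehdili and Moudafi [15] combined it with Tikhonov regularization. The resulting *prox-Tikhonov method*, in the form studied by Sahu and Yao [22], is
$$x_n=J_{r_n}\big(\alpha_nfx_{n-1}+(1-\alpha_n)x_{n-1}\big),\tag{1.2}$$
where $\alpha_n\in[0,1)$ and $f:C\to C$ is a contraction with constant $\lambda<1$.

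Jung [12] proved strong convergence of (1.2) in reflexive spaces with a weakly continuous duality mapping, the main examples being the spaces $\ell^p$. He assumed that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to r>0$, together with either weak asymptotic regularity of $\{x_n\}$ or bounds on the variation of the parameters. For a Halpern-type variant with $\inf r_n>0$, Aoyama and Toyoda [1] needed no variation bounds in uniformly convex spaces with a uniformly Gâteaux differentiable norm.

In this paper we ask which control conditions are really needed. We first show that the Brézis–Lions residual estimate holds, up to a factor $2$, in every Banach space. Among other things, this removes the asymptotic regularity and variation hypotheses from [12].

We then answer the question exactly under (H) and the hypothesis

$$\text{(L)}\qquad E=\ell^p,\ 1<p<\infty,\ \text{ and either } p\notin2\mathbb N,\ \text{ or } p\ne2 \text{ and } A \text{ is } m\text{-accretive}.$$

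In this setting the only restrictions on the parameters are those imposed by the operators $A=0$ and $A=I$. In particular, (1.1) converges weakly as soon as $\sum r_n=\infty$. This conclusion is false in $\ell^2$, in $L^p[0,1]$, and on suitable convex subsets of $\ell^4,\ell^6,\dots$.

## 2. Preliminaries and lemmas

We write $\rightharpoonup$ for weak convergence and put
$$t_n=\sum_{k=1}^nr_k,\qquad\sigma_n=\sum_{k=1}^nr_k^2 .$$
A *proximal sequence* is a sequence $\{x_n\}_{n\ge0}$ such that $y_n:=(x_{n-1}-x_n)/r_n\in Ax_n$ for $n\ge1$. A set of real numbers is *separated* if any two of its elements differ by at least $1$.

Under (H) we put $D=\overline{D(A)}$ and
$$D_L=\{v:\ \|v\|\le L,\ \text{and } \|b\|\le L\text{ for some }b\in Av\}.$$
Accretivity gives
$$\|J_rv-v\|\le r\|b\|\quad\text{for }(v,b)\in A.\tag{2.1}$$
Hence, if $0\in F$, every $J_r$ maps $D_L$ into itself.

Let $\mathcal J$ be a single-valued duality mapping with gauge $\varphi$, and let $\Phi(t)=\int_0^t\varphi$. We call $\mathcal J$ *weakly continuous* if it is sequentially continuous from the weak to the weak\* topology. Accretivity is equivalent to $\langle y-y',\mathcal J(x-x')\rangle\ge0$ on $A$.

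In $\ell^p$ we take $\mathcal Jx=(|x_i|^{p-1}\operatorname{sgn}x_i)_i$. This mapping is weakly continuous, is uniformly norm continuous on bounded sets, and satisfies
$$\|x\|^p+p\langle y,\mathcal Jx\rangle\le\|x+y\|^p\le\|x\|^p+p\langle y,\mathcal J(x+y)\rangle.\tag{2.2}$$

**Lemma 2.1.** *Let $E$ be reflexive with a weakly continuous duality mapping, and assume* (H).

(i) ([12, Theorem 3.1]) *For each contraction $f:C\to C$ there is a unique $q\in F$, called the viscosity solution, such that*
$$\langle fq-q,\mathcal J(z-q)\rangle\le0\quad\text{for all }z\in F.\tag{2.3}$$

(ii) ([10, 17]) *If $x_n\in C$, $x_n\rightharpoonup w$ and $x_n-J_1x_n\to0$, then $w\in F$.*

(iii) ([10, 17]) *If $\lim\|x_n-z\|$ exists for every $z\in F$ and all weak subsequential limits of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

By (ii), $F$ is weakly sequentially closed, and
$$\inf_{x\in\Omega\cap C}\|x-J_1x\|>0\quad\text{for every weakly compact }\Omega\text{ disjoint from }F.\tag{2.4}$$

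Under (H), the formula $S(t)x=\lim_nJ_{t/n}^nx$ defines a semigroup of nonexpansive mappings of $D$, each of which fixes $F$ pointwise [8]. The next lemma is due to Kobayashi [14]. We include the proof of the form that we use.

**Lemma 2.2.** *Let $A$ be accretive. Let $\{x_m\}$ and $\{x_n'\}$ be proximal sequences with steps $r_m$ and $r_n'$, and put $d(m,n)=\|x_m-x'_n\|$. Then for $m,n\ge1$,*
$$(r_m+r'_n)\,d(m,n)\le r'_n\,d(m-1,n)+r_m\,d(m,n-1).\tag{2.5}$$
*If* (H) *holds and $(x_0,b)\in A$, then*
$$\|x_m-S(t)x_0\|\le\|b\|\big((t_m-t)^2+\sigma_m\big)^{1/2}.\tag{2.6}$$

*Proof.* For (2.5), apply accretivity to $(x_m,y_m)$ and $(x'_n,y'_n)$ with $r=r_mr_n'/(r_m+r_n')$.

Now let $x_0'=x_0$. The function $c(m,n)=(t_m-t_n')^2+\sigma_m+\sigma'_n$ satisfies (2.5) with equality. By (2.1), $d\le\|b\|\sqrt c$ when $m=0$ or $n=0$. Concavity of the square root and induction give this bound for all $m,n$. Taking $n$ steps of size $t/n$ in the second sequence and letting $n\to\infty$, we obtain (2.6). □

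In particular, $t\mapsto S(t)v$ is $L$-Lipschitz for $v\in D_L$.

In $\ell^p$, (2.2) gives $\|x_n-z\|^p\le\|x_{n-1}-z\|^p-pr_n\langle b,\mathcal J(x_n-z)\rangle$ for $(z,b)\in A$. Summing and passing to the limit, we get for $v\in D$
$$p\int_0^T\langle b,\mathcal J(S(t)v-z)\rangle\,dt\le\|v-z\|^p.\tag{2.7}$$

**Lemma 2.3** (Bruck [5]). *Let $K$ be a bounded closed convex subset of a uniformly convex space, and let $\eta>0$. There is $\delta>0$ with the following property. If $T$ is nonexpansive on $K$ and $a_1,\dots,a_m\in K$ satisfy $\|a_i-a_k\|-\|Ta_i-Ta_k\|\le\delta$ for all $i,k$, then*
$$\Big\|T\Big(\sum\theta_ia_i\Big)-\sum\theta_iTa_i\Big\|\le\eta$$
*for all convex coefficients $\theta_i$.*

We record three consequences, valid under (H) in $\ell^p$. First, by (2.1), for all $L,\eta>0$ there is $h>0$ such that
$$\|J_hx-x\|\le\eta\quad\text{whenever }x\text{ lies on a segment with ends in }D_L.\tag{2.8}$$
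Second, (2.8) shows that $D$ is convex, and hence weakly closed. Third, if $A$ is $m$-accretive, the weak limit of $J_hx$ along an ultrafilter with $h\to0$ defines a nonexpansive retraction of $E$ onto $D$. In that case each $S(t)$ extends to a nonexpansive mapping of $E$.

**Lemma 2.4.** *In the setting of Lemma 2.1, let $\{x_n\}$ be generated by* (1.2), *and put $g(x)=\langle fq-q,\mathcal J(x-q)\rangle$. For $l\ge1$, let $\{x^l_n\}_{n\ge l-1}$ be generated by* (1.1) *from $x^l_{l-1}=\alpha_lfx_{l-1}+(1-\alpha_l)x_{l-1}$. Then there is $M$ such that $\|x_n-q\|\le M$ and $\|x_n^l-q\|\le M$ for all indices, and*
$$\|x_n-x^l_n\|\le M\sum_{k=l+1}^n\alpha_k\qquad(n\ge l),\tag{2.9}$$
$$\Phi(\|x_n-q\|)\le(1-(1-\lambda)\alpha_n)\,\Phi(\|x_{n-1}-q\|)+\alpha_ng(x_n).\tag{2.10}$$

*Proof.* Let $s_n=\|x_n-q\|$ and $\beta_n=(1-\lambda)\alpha_n$. By induction, $s_n\le\max\{s_0,\|fq-q\|/(1-\lambda)\}$, and the same bound holds for $\|x^l_n-q\|$. Choose $M$ larger than this bound and than $\sup\|fx_n-x_n\|$. Then (2.9) follows from $x_l^l=x_l$ and nonexpansiveness.

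Accretivity, applied to $x_n$ and $(q,0)$, gives
$$s_n\varphi(s_n)\le(1-\beta_n)s_{n-1}\varphi(s_n)+\alpha_ng(x_n).$$
Since $\Phi$ is convex, it follows that $\Phi(s_n)-\Phi((1-\beta_n)s_{n-1})\le\alpha_ng(x_n)$. This implies (2.10). □

The parity of $p$ enters through the next lemma. Its first step is the uniqueness principle behind the Plotkin–Rudin equimeasurability theorem [21].

**Lemma 2.5.** *Let $1<p<\infty$ and $p\notin2\mathbb N$. Let $\{z_j(t):j\in\mathbb N,\ t\in\mathbb Q\}$ be bounded in $\ell^p$. Suppose that $z_j(t)\to w(t)$ coordinatewise, where each coordinate $w_i$ is a bounded continuous function on $\mathbb R$. Suppose also that, for all rational $a,c,c',t$, the limit*
$$\lim_j\|c\,z_j(t)+c'z_j(t+a)\|$$
*exists and does not depend on $t$. Then $w$ is constant.*

*Proof.* For $Z\in\mathbb R^2\setminus\{0\}$, let $|Z|$ be its Euclidean length and $\theta(Z)\in\mathbb R/\pi\mathbb Z$ its direction. Fix $a\in\mathbb Q$ and put
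$$Z_i=(z_j(t)_i,\ z_j(t+a)_i),\qquad\mu_{j,t}=\sum_{Z_i\ne0}|Z_i|^p\delta_{\theta(Z_i)}.$$
These measures have bounded mass, and
$$\int|\cos(\theta-\psi)|^p\,d\mu_{j,t}(\theta)=\|\cos\psi\;z_j(t)+\sin\psi\;z_j(t+a)\|^p.$$
Thus all weak\* cluster points of $\{\mu_{j,t}\}_j$, for all rational $t$, have the same convolution with $|\cos|^p$. The Fourier coefficients
$$\int_{-\pi/2}^{\pi/2}\cos^p\theta\,\cos2k\theta\,d\theta=\frac{\pi\,\Gamma(p+1)}{2^p\,\Gamma(1+\frac p2+k)\,\Gamma(1+\frac p2-k)}$$
are all nonzero, because $p\notin2\mathbb N$. Hence $\mu_{j,t}$ converges weak\* to a finite measure $\mu$ that does not depend on $t$.

Fix a coordinate $i$ with $w_i\not\equiv0$, and let $U$ be a component of the open set $\{w_i\ne0\}$. Put $W(t)=(w_i(t),w_i(t+a))$. Keeping only the $i$-th term of $\mu_{j,t}$, we get
$$\mu\ge|W(t)|^p\delta_{\theta(W(t))}$$
for rational $t\in U$, and then for all $t\in U$ by continuity. So the continuous function $\theta(W(t))$ maps the interval $U$ into the countable set of atoms of $\mu$. It is therefore constant. By continuity in $a$,
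$$w_i(t+a)\,w_i(s)=w_i(s+a)\,w_i(t)\qquad(s,t\in U,\ a\in\mathbb R).$$

If $U$ had a finite endpoint $e$, the choice $a=e-t$ would give $w_i(e+s-t)=0$ for all $s,t\in U$. Then $w_i$ would vanish near $e$, which is impossible. Hence $U=\mathbb R$, and the identity shows that $w_i(t)=w_i(0)e^{\beta t}$ for some real $\beta$. Since $w_i$ is bounded, $\beta=0$. □

## 3. Main results

We use the following control conditions, where $s\in\{1,2\}$:

(A) $\sum\alpha_n=\infty$.

(B$_s$) There are integers $1\le l(n)\le n$ such that
$$\sum_{k=l(n)}^nr_k^s\to\infty\quad\text{and}\quad\sum_{k=l(n)+1}^n\alpha_k\to0.$$

Suppose that $\sum r_n^s=\infty$. For $T>0$ and large $n$, let $l_T(n)$ be the largest $l$ with $\sum_{k=l}^nr_k^s\ge T$. Then $l_T(n)\to\infty$. By letting $T$ grow slowly with $n$, we see that (B$_s$) follows from
$$\sum_{k=l_T(n)+1}^n\alpha_k\to0\quad\text{for every }T>0.\tag{3.1}$$
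In particular, **(A) and $\alpha_n=o(r_n^s)$ imply (B$_s$).**

Our first result needs no assumption on the space and no range condition.

**Theorem 3.1.** *Let $A$ be an accretive operator in a Banach space, and let $\{x_n\}$ be a proximal sequence. Then for every $(z,b)\in A$ and $n\ge1$,*
$$\frac{\|x_{n-1}-x_n\|}{r_n}\le\|b\|+\frac{2\|x_0-z\|}{\pi}\int_{\mathbb R}\prod_{k=1}^n\frac1{1+r_k^2\omega^2}\,d\omega\le\|b\|+\frac{2\|x_0-z\|}{\sqrt{\sigma_n}}.\tag{3.2}$$

*Proof.* Put $P_0=1$ and $P_n(\omega)=\prod_{k\le n}(1+ir_k\omega)^{-1}$. For $0\le m\le n$ define
$$h(m,n)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}\big(P_m(\omega)\overline{P_n(\omega)}\big)}{\omega}\,d\omega.$$
The integral converges absolutely, and $h(n,n)=0$. From $P_{m-1}=(1+ir_m\omega)P_m$ we obtain
$$r_nh(m-1,n)+r_mh(m,n-1)=(r_m+r_n)h(m,n)\qquad(1\le m<n),\tag{3.3}$$
$$h(n-1,n)=\frac{r_n}\pi\int_{\mathbb R}|P_n|^2\,d\omega.\tag{3.4}$$
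In particular, $h(0,1)=1$. For $n\ge2$,
$$h(0,n)-h(0,n-1)=\frac{r_n}{\pi}\operatorname{Re}\int_{\mathbb R}P_n\,d\omega=0,$$
because $P_n$ is holomorphic in the lower half-plane and is $O(|\omega|^{-2})$ at infinity. Thus $h(0,n)=1$ for all $n\ge1$.

We claim that
$$\|x_m-x_n\|\le2\|x_0-z\|\,h(m,n)+\|b\|(t_n-t_m)\qquad(0\le m\le n).\tag{3.5}$$
This is trivial for $m=n$. It holds for $m=0$, since accretivity gives $\|x_k-z\|\le\|x_{k-1}-z\|+r_k\|b\|$. The function $t_n-t_m$ also satisfies (3.3). So (3.5) follows by induction on $m+n$ from (2.5), applied to two copies of $\{x_n\}$.

Taking $m=n-1$ and using (3.4), we get the first inequality in (3.2). The second follows from $\prod_{k\le n}(1+r_k^2\omega^2)\ge1+\sigma_n\omega^2$. □

**Corollary 3.2.** *Assume* (H).

(i) *Let $E$ be reflexive with a weakly continuous duality mapping, or uniformly convex with a Fréchet differentiable norm. If $\sum r_n^2=\infty$, then* (1.1) *converges weakly to a zero of $A$.*

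(ii) *Let $E$ be reflexive with a weakly continuous duality mapping. If* (A) *and* (B$_2$) *hold, then* (1.2) *converges strongly to the solution $q$ of* (2.3).

*Proof.* (i) By (2.1) and (3.2), $x_n-J_1x_n\to0$. In the first case, apply Lemma 2.1. In the second case, all weak subsequential limits lie in $F$ by Browder's demiclosedness principle [3]. Moreover, by the Proposition in [18], $\lim_n\langle x_n,\mathcal J(z-z')\rangle$ exists for all $z,z'\in F$. Hence there is only one such limit.

(ii) Apply (3.2) to $\{x_k^{l(n)}\}_k$ and use (2.9). This gives
$$\|x_n-J_1x_n\|\le2M\sum_{k=l(n)+1}^n\alpha_k+2M\Big(\sum_{k=l(n)}^nr_k^2\Big)^{-1/2}\to0.$$
By Lemma 2.1 and the weak continuity of $\mathcal J$, $\limsup g(x_n)\le0$. Now (2.10) and (A) give $x_n\to q$. □

We turn to $\ell^p$. The key fact is that, under (L), a weakly compact set containing no zero is visited at only a bounded number of separated times. We prove this first for the semigroup.

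**Theorem 3.3.** *Assume* (H) *and* (L). *Let $\Omega$ be weakly compact and disjoint from $F$, and let $L>0$. Then there is $N$ such that, for every $v\in D_L$, each separated subset of $\{t\ge0:S(t)v\in\Omega\}$ has at most $N$ elements.*

*Proof.* After a translation and an increase of $L$, we may assume that $0\in F$. Suppose that no such $N$ exists. We divide the proof into four steps.

**Step 1. We select two distant times at which an orbit has almost the same shape.** Let $p'=p/(p-1)$. For rational $t,t',c,c'$ and $v\in D_L$, consider
$$\nu(v,s)=\|c\,S(s+t)v+c'S(s+t')v\|_p,$$
$$\nu^*(v,s)=\|c\,\mathcal JS(s+t)v+c'\mathcal JS(s+t')v\|_{p'}.$$
These are countably many bounded functions, each defined for all sufficiently large $s$.

Divide the ranges of the first $j$ of them into intervals of length $1/j$. Apply the pigeonhole principle to a sufficiently large separated set of visits to $\Omega$. We obtain $v_j\in D_L$ and times $s_j\ge j$ and $s_j'\ge s_j+j$ such that $S(s_j)v_j\in\Omega$ and, for each of the functions,
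$$\nu(v_j,s_j)-\nu(v_j,s_j')\to0,\qquad\nu^*(v_j,s_j)-\nu^*(v_j,s'_j)\to0.\tag{3.6}$$

Put $z_j(t)=S(s_j+t)v_j$, which for each $t$ is defined when $j$ is large. These curves are uniformly bounded and $L$-Lipschitz. After passing to a subsequence, all the sequences $\nu(v_j,s_j)$ and $\nu^*(v_j,s_j)$ converge, and $z_j(t)\rightharpoonup w(t)$ for every $t\in\mathbb R$. The curve $w$ is bounded and Lipschitz, and $w(0)\in\Omega\cap C$.

**Step 2. We show that $w$ is constant if $p\notin2\mathbb N$.** Fix rational $t,t',c,c'$. Let $s_j\le s\le s'\le s_j'$, and put
$$a_1=S(s+t)v_j,\qquad a_2=S(s+t')v_j,\qquad T=S(s'-s).$$
All terms $o(1)$ below are uniform in $s$ and $s'$ as $j\to\infty$.

The side lengths of the triangle $\Delta=\operatorname{conv}\{0,a_1,a_2\}$ are among the functions $\nu$, and they are nonincreasing in $s$. By (3.6), $T$ preserves them up to $o(1)$. Since $T0=0$, Lemma 2.3 gives
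$$T(\theta_1a_1+\theta_2a_2)=\theta_1Ta_1+\theta_2Ta_2+o(1)\qquad(\theta_i\ge0,\ \theta_1+\theta_2\le1).\tag{3.7}$$
The vector $ca_1+c'a_2$ is $|c|+|c'|$ times a difference of two points of $\Delta$. As $T$ is nonexpansive, (3.7) yields
$$\nu(v_j,s')\le\nu(v_j,s)+o(1).$$

Let $h>0$ be rational. Apply the last inequality to the pairs $(s_j,s_j+h)$ and $(s_j+h,s_j')$. With (3.6), it gives $\nu(v_j,s_j+h)-\nu(v_j,s_j)\to0$. So Lemma 2.5 applies to $\{z_j\}$, and $w$ is constant.

**Step 3. We show that $w$ is constant if $p>2$ and $A$ is $m$-accretive.** We keep the notation of Step 2. Formula (3.7) did not use the parity of $p$, and $T$ now extends to a nonexpansive mapping of $E$.

Let $m=(a_1+a_2)/3$. Let $e=\pm a_k/3$ with $k\in\{1,2\}$, and let $e^+=\pm Ta_k/3$ with the same sign. Then $m-e\in\Delta$, and
$$Tm-T(m-e)=e^++o(1),\qquad\|e^+\|=\|e\|+o(1).$$
For $\|y\|\le1$ and $0<\eta<1$, put $y^+=(T(m+\eta y)-Tm)/\eta$. Then $\|y^+\|\le1$. Comparing the images of $m+\eta y$ and $m-e$, we find
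$$\|e^++\eta y^+\|\le\|e+\eta y\|+o(1).$$
By (2.2),
$$\langle y^+,\mathcal Je^+\rangle\le\langle y,\mathcal J(e+\eta y)\rangle+o(1)/\eta .$$
Let $\eta=\eta_j$ tend to $0$ slowly, and use both signs of $e$. We obtain, uniformly in $y$,
$$\langle y^+,\mathcal JTa_k\rangle=\langle y,\mathcal Ja_k\rangle+o(1)\qquad(k=1,2).$$
Forming the combination with coefficients $c,c'$ and taking the supremum over $y$ gives
$$\nu^*(v_j,s)\le\nu^*(v_j,s')+o(1).$$

As in Step 2, it follows that $\nu^*(v_j,s_j+h)-\nu^*(v_j,s_j)\to0$. Since $1<p'<2$, Lemma 2.5 applies to $\{\mathcal Jz_j\}$ in $\ell^{p'}$. Hence $\mathcal Jw$ is constant, and so is $w$.

**Step 4. We show that the constant $w$ is a zero of $A$.** Let $z=J_1w$ and $b=w-z$, so that $(z,b)\in A$. Apply (2.7) with $v=z_j(0)$ and let $j\to\infty$. By weak continuity of $\mathcal J$ and dominated convergence,
$$pT\|w-z\|^p\le(L+\|z\|)^p\quad\text{for every real }T>0.$$
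Thus $w=z\in F$, which contradicts $w\in\Omega$. □

Next we transfer Theorem 3.3 to (1.1), with arbitrary steps and arbitrary bounded initial points. Such sequences need not stay close to the semigroup. We therefore compare them with an auxiliary sequence that does.

**Theorem 3.4.** *Assume* (H) *and* (L). *Let $\Omega$ be weakly compact and disjoint from $F$, and let $B\subset C$ be bounded. Then there is $N$ such that, for all steps $\{r_n\}$ and every sequence* (1.1) *with $x_0\in B$, each separated subset of $\{t_n:n\ge1,\ x_n\in\Omega\}$ has at most $N$ elements.*

*Proof.* **Step 1. We reduce to a single functional.** Since $D$ is weakly closed, we may assume that $\Omega\subset D$. Given $w\in\Omega$, choose $u\in D(A)$ with $\|u-w\|<\operatorname{dist}(w,F)$. Let $q$ be given by Lemma 2.1(i) for $f\equiv u$, and put $g(x)=\langle u-q,\mathcal J(x-q)\rangle$. Then $g\le0$ on $F$, while
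$$g(w)\ge\|w-q\|^{p-1}(\|w-q\|-\|u-w\|)>0.$$
The function $g$ is weakly continuous on bounded sets. By compactness, $\Omega$ is covered by finitely many sets $\{g>c\}$ of this kind, with $c>0$. It suffices to treat one of them.

After a translation, we may therefore assume that
$$0\in F,\qquad u\in D(A),\qquad g(x)=\langle u,\mathcal Jx\rangle,\qquad g\le0\text{ on }F,\qquad g\ge c\text{ on }\Omega.$$
Let $M\ge\max\{1,\|u\|\}$ bound the norms of all the sequences considered.

**Step 2. We fix the constants.** By uniform continuity on bounded sets, we can choose successively:

- $\rho\in(0,1)$ such that $\langle u-v,\mathcal J(x-v')\rangle\ge c/2$ whenever $\|x\|\le M$, $g(x)\ge c$ and $\|v\|,\|v'\|\le\rho$;
- $\gamma=\rho^p/(3p)$;
- $\varepsilon\in(0,1)$ such that $|g(a)-g(a')|\le\gamma$ whenever $\|a\|,\|a'\|\le M$ and $\|a-a'\|\le2M\varepsilon$;
- $\eta>0$ such that $\big|\|x-a\|^p-\|x-a'\|^p\big|\le p\varepsilon c/4$ whenever $\|x\|,\|a\|,\|a'\|\le M$ and $\|a-a'\|\le\eta$;
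- an integer $m$ with $mp\varepsilon c/4>M^p$.

Choose $L_0\ge1$ with $u\in D_{L_0}$. Given $L_i$, let $h_i$ be given by (2.8) for $L_i$ and $\eta$, and put $L_{i+1}=\max\{L_i,\eta/h_i\}$. Let $N_0$ be given by Theorem 3.3 for $L_m$ and the weakly compact set $\{\|x\|\le1,\ g(x)\ge\gamma\}$. Finally, put $\theta=2M\varepsilon/L_m$.

**Step 3. We find many visits during which the steps are small.** Suppose that the conclusion fails. By (2.1) and (3.2), $\|x_n-J_1x_n\|\le2M/\sqrt{\sigma_n}$. So by (2.4) there is $\sigma^*$, independent of the sequence, such that $\sigma_n\le\sigma^*$ whenever $x_n\in\Omega$.

Divide a sufficiently large separated set of visits into more than $\sigma^*/\theta^2$ consecutive batches, each of size $m(N_0+1)+1$. On one of these batches $\sigma_n$ increases by at most $\theta^2$. Restart the sequence at the first visit of that batch.

We now have a sequence with $m(N_0+1)$ visits at separated times, and $\sigma_n\le\theta^2$ up to the last of them. Divide these visits into $m$ consecutive groups of size $N_0+1$.

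**Step 4. We construct the auxiliary sequence.** Put $n_0=0$ and $v_0=0$. For $i=1,\dots,m$ we shall find an index $n_i$ in the $i$-th group and a point $v_i\in D_{L_i}$ such that
$$\|v_i\|\le\rho,\qquad\|x_{n_i}-v_i\|^p\le M^p-i\,p\varepsilon c/4.\tag{3.8}$$
For $i=m$ this is the desired contradiction.

Assume (3.8) for some $i<m$. By the choice of $N_0$, group $i+1$ contains an index $n$ with
$$g\big(S(t_n-t_{n_i})v_i\big)<\gamma.$$
Put $v=J_{r_n}\cdots J_{r_{n_i+1}}v_i$. Then $v\in D_{L_i}$, $\|v\|\le\rho$ and $\|x_n-v\|\le\|x_{n_i}-v_i\|$. By (2.6),
$$\|v-S(t_n-t_{n_i})v_i\|\le L_m\theta=2M\varepsilon,$$
so $g(v)\le2\gamma$.

Let $v'=(1-\varepsilon)v+\varepsilon u$. Then $g(v')\le3\gamma$, and (2.2) gives
$$\|v'\|^p\le(1-\varepsilon)\rho^p+p\varepsilon g(v')\le\rho^p.$$
Using (2.2) again, together with the choice of $\rho$, we get
$$\|x_n-v'\|^p\le\|x_n-v\|^p-p\varepsilon\langle u-v,\mathcal J(x_n-v')\rangle\le\|x_n-v\|^p-p\varepsilon c/2.$$

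Set $n_{i+1}=n$ and $v_{i+1}=J_{h_i}v'$. Then $\|v_{i+1}\|\le\rho$. By (2.8), $\|v_{i+1}-v'\|\le\eta$, so $v_{i+1}\in D_{L_{i+1}}$. The choice of $\eta$ now gives (3.8) for $i+1$. □

We can now prove the main theorem.

**Theorem 3.5.** *Let $E=\ell^p$, $1<p<\infty$, and assume* (H). *Suppose that $p$ is not an even integer, or that $p\ne2$ and $A$ is $m$-accretive.*

(i) *For every $x\in\overline{D(A)}$, $S(t)x$ converges weakly to a zero of $A$ as $t\to\infty$.*

(ii) *If $\sum r_n=\infty$, then* (1.1) *converges weakly to a zero of $A$.*

(iii) *If* (A) *and* (B$_1$) *hold, then* (1.2) *converges strongly to the solution $q$ of* (2.3). *In particular, this is so whenever $\sum\alpha_n=\infty$ and $\alpha_n=o(r_n)$.*

*Proof.* For (ii), suppose that $x_{n_k}\rightharpoonup w\notin F$. Since $F$ is weakly sequentially closed, a tail of this subsequence together with $w$ is a weakly compact set disjoint from $F$. As $t_{n_k}\to\infty$, this contradicts Theorem 3.4. Now apply Lemma 2.1(iii).

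The same argument with Theorem 3.3 proves (i) for $x\in D(A)$. The general case follows by density, since the mappings $S(t)$ are nonexpansive.

For (iii), we use the notation of Lemma 2.4 and fix $\varepsilon>0$. Let $B$ be the closed ball with center $q$ and radius $M$. The set $\Omega=\{x\in B:g(x)\ge\varepsilon\}$ is weakly compact and disjoint from $F$. Let $N$ be given by Theorem 3.4 for $\Omega$ and $B\cap C$.

Call an index $n$ *bad* if $g(x_n)\ge2\varepsilon$. Since $\|x_n-J_1x_n\|\le2M/r_n$, (2.4) gives $R$ such that $r_n\le R$ for all bad $n$.

Choose $a>0$ such that $|g(x)-g(x')|\le\varepsilon$ whenever $x,x'\in B$ and $\|x-x'\|\le Ma$. Let $l_1=1$, and let $l_{j+1}$ be the least $n>l_j$ with $\sum_{k=l_j+1}^n\alpha_k>a$. Put $I_j=[l_j,l_{j+1})$. We claim that
$$e_j:=\sum_{n\in I_j,\ n\text{ bad}}\alpha_n\to0.\tag{3.9}$$

By (2.9), $x_n^{l_j}\in\Omega$ for each bad $n\in I_j$. Select the largest bad $n'\in I_j$, remove all bad $n\in I_j$ with $t_{n'}-t_n<1$, and repeat with the remaining bad indices. The selected times are separated, so there are at most $N$ of them.

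If $n$ is removed together with $n'$, then $\sum_{k=n}^{n'}r_k<R+1$. For large $j$, (B$_1$) then forces $n>l(n')$. Consequently,
$$e_j\le N\sup_{n'\ge l_j}\sum_{k=l(n')+1}^{n'}\alpha_k\to0,$$
which proves (3.9).

Put $d_n=\max\{0,\ \Phi(\|x_n-q\|)-2\varepsilon/(1-\lambda)\}$ and $G=\sup_B|g|$. By (2.10),
$$d_n\le(1-(1-\lambda)\alpha_n)\,d_{n-1}+G\alpha_n\mathbf 1_{\{n\text{ bad}\}}.$$
The weights in $I_j\cup I_{j+1}$ sum to more than $a$. Hence
$$d_{l_{j+2}-1}\le e^{-(1-\lambda)a}\,d_{l_j-1}+G(e_j+e_{j+1}).$$
By (3.9), $d_{l_j-1}\to0$. Since $d_n\le d_{l_j-1}+Ge_j$ for $n\in I_j$, we get $d_n\to0$. As $\varepsilon$ was arbitrary, $x_n\to q$. □

Finally, we show that the hypotheses are sharp.

**Theorem 3.6.** (i) *Let $E\ne\{0\}$ and $C=E$. If* (1.1) *converges to $0$ for $A=I$ and some $x_0\ne0$, then $\sum r_n=\infty$. Suppose that, for all $x_0$ and all constant mappings $f\equiv u$, the sequence* (1.2) *converges to $u$ when $A=0$ and to $0$ when $A=I$. Then* (A) *and* (B$_1$) *hold.*

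(ii) *For every even integer $p$, there is an operator satisfying* (H) *in $\ell^p$ for which all three assertions of Theorem 3.5 fail. For this operator,* (1.1) *converges weakly to a zero from every starting point only if $\sum r_n^2=\infty$.*

*Proof.* (i) The first statement follows from $x_n=x_0\prod_{k\le n}(1+r_k)^{-1}$. For $A=0$, (1.2) gives $x_n-u=\prod_{k\le n}(1-\alpha_k)\,(x_0-u)$, so (A) holds.

For $A=I$, $x_0=0$ and $u\ne0$, we have $x_n=m_nu$, where
$$m_n=\frac{(1-\alpha_n)m_{n-1}+\alpha_n}{1+r_n}.$$
By induction, for $0\le l\le n$,
$$m_n\ge e^{-(t_n-t_l)}\Big(1-\prod_{k=l+1}^n(1-\alpha_k)\Big).$$
Since $m_n\to0$, the choice $l=0$ shows that $\sum r_n=\infty$. For $l=l_T(n)$ we have $t_n-t_l<T$, so the product tends to $1$. This gives (3.1), and hence (B$_1$).

(ii) For even $p$, $\cos^p\theta$ is a trigonometric polynomial with frequencies $0,\pm2,\dots,\pm p$. So $\sum_{k=0}^{N-1}\cos^p(\theta-k\pi/N)$ is constant when $N>p/2$. This is the classical fact that $\ell^p$ contains an isometric copy $C$ of the Euclidean plane.

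Identify $C$ with $\mathbb C$, and let $Ax=ix$ on $C$. Then (H) holds with $F=\{0\}$, and $S(t)x=e^{-it}x$ does not converge for $x\neq0$.

Let $\sum r_n^2<\infty$ and put $Q_n=\prod_{k\le n}(1+ir_k)$. Then $1\le|Q_n|\le K$ for some $K$. The sequence (1.1) is $x_n=x_0/Q_n$, which stays away from $0$ if $x_0\ne0$.

For (1.2), take $r_n=1/n$, $f\equiv1$ and $x_0=1$. The argument of $Q_n$ tends to infinity in steps $\arctan r_n\to0$. Hence the set $\Lambda=\{n:\operatorname{Re}Q_{n-1}\ge1/2\}$ satisfies $\sum_{n\in\Lambda}r_n=\infty$. Put
$$\alpha_n=\frac{r_n}{1+\sum_{k\in\Lambda,\,k\le n}r_k}\quad(n\in\Lambda),\qquad\alpha_n=0\quad(n\notin\Lambda).$$
Then $\sum\alpha_n=\infty$ and $\alpha_n=o(r_n)$. However,
$$Q_nx_n=(1-\alpha_n)Q_{n-1}x_{n-1}+\alpha_nQ_{n-1}.$$
By induction, $\operatorname{Re}(Q_nx_n)\ge1/2$. Thus $|x_n|\ge1/(2K)$ for all $n$. □

**Remark 3.7.**

(1) Theorem 3.1 extends the estimate of Brézis and Lions [2] to all Banach spaces. It also gives a quantitative, variable-step form of the asymptotic regularity theorem of Reich and Shafrir [19]. The recursion (2.5) is Kobayashi's; we add its explicit solution $h$. The idea of solving such distance recursions comes from the analysis of the Krasnosel'skiĭ–Mann iteration by Baillon and Bruck and by Cominetti, Soto and Vaisman [7].

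(2) The order in (3.2) is optimal for every sequence of steps. For $Ax=i\sigma_n^{-1/2}x$ in the Euclidean plane, the $n$-th residual is at least $e^{-1/2}|x_0|/\sqrt{\sigma_n}$.

(3) Corollary 3.2(ii) applies whenever $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf r_n>0$. It therefore removes the weak asymptotic regularity hypothesis, the convergence of $\{r_n\}$ and the variation conditions from Theorem 3.4 and Corollaries 3.5, 3.7 and 3.8 of Jung [12], in the same class of spaces.

(4) In $L^p[0,1]$, $1<p<\infty$, the condition $\sum r_n^2=\infty$ is necessary and sufficient for (1.1) to converge weakly to a zero for all $m$-accretive operators that have one. Sufficiency is Corollary 3.2(i). For necessity, take $A=d/ds$ with periodic boundary conditions, which rotates the span of $\cos2\pi s$ and $\sin2\pi s$. In $\ell^p$ with $p\ne2$, the corresponding condition is $\sum r_n=\infty$, by Theorems 3.5 and 3.6. For $p=2$, the example in Theorem 3.6(ii) becomes $m$-accretive when it is extended by zero on $C^\perp$.

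(5) The closest predecessor of Theorem 3.5 known to us is the finite-dimensional theorem of Lemmens and van Gaans [16]. In a strictly convex space with no $1$-complemented Euclidean plane, bounded orbits of nonexpansive self-mappings converge to periodic orbits. The role of parity for linear subspaces of $\ell^p$ is studied in [9], and the underlying uniqueness theorem is discussed in [13, 21]. Here orbits need not be relatively compact, and Lemma 2.5 takes the place of compactness.

(6) For even $p$ and general $C$, and for $p=2$, we have shown that (A) with (B$_2$) is sufficient for (1.2), while (A) with (B$_1$) is not. We do not determine the exact condition on the pair $(\alpha_n,r_n)$ in those cases.
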